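# Universal rational stochastic languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic languages that are linear combinations of the residuals of a rational stochastic language $P$ form a compact convex set $\Lambda(P)$. Denis, Esposito and Habrard proved this while studying their inference algorithm DEES, and gave examples in which the set is a polygon or an ellipse. We exhibit a single language over one letter, computed by a multiplicity automaton with five states and rational parameters, such that *every* planar convex body is affinely equivalent to a face of $\Lambda(P)$. For each $d\ge2$, the least number of states for which $\Lambda(P)$ can have all $d$-dimensional convex bodies as sections is exactly $2d+1$ over one letter, and exactly $d+3$ over any larger alphabet. We then characterize the bodies cut out by series with rational parameters, and derive a lower bound for inference. There is a rational stochastic language with real parameters on which every algorithm identifying $\mathcal S^{rat}_{\mathbb Q}(\Sigma)$ in the limit almost surely outputs non-stochastic automata, at a set of steps of upper density one. No language generated by a probabilistic automaton has this property.

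## 1 Introduction

A learner in probabilistic grammatical inference receives independent random words and must return a model of their distribution. Denis, Esposito and Habrard [9] proposed *multiplicity automata* (MA) as models, in place of probabilistic automata (PA). Their algorithm DEES identifies in the limit the class $\mathcal S^{rat}_{\mathbb Q}(\Sigma)$ of stochastic languages computed by MA with rational parameters. The difficulty is that an MA may give negative values to some words, and two results of [9] limit this difficulty. First, the initial vectors that make a minimal MA for $P$ compute a stochastic language form a compact convex set $\Lambda(P)$. Second, the hypotheses of DEES are eventually absolutely convergent with sum one, although they need not be stochastic. We ask whether more can be said about the shape of $\Lambda(P)$, and whether a better identification algorithm could have eventually stochastic hypotheses on every rational target.

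Several shapes are known. Polygons and ellipses occur with three states [9, Prop. 1]. Fanizza, Lumbreras and Winter [10] obtained the exponential cone and the power cones from stationary processes of rank three. Over one letter, $\Lambda(P)$ is a base of the cone of nonnegative solutions of a linear recurrence. Dai and Xia [5] showed that this cone need not be semialgebraic. Akshay, Bazille, Genest and Vahanwala [1], building on Ouaknine and Worrell [14], related its sections at order six to Diophantine approximation.

We show that *all* convex bodies occur, and that they occur together in one automaton. Let $\cos\alpha=3/5$ and $\cos\beta=5/13$, and let $P$ be the stochastic language with

$$P(a^n)\ \text{ proportional to }\ \frac{2+\cos n\alpha}{4^{n}}+\frac{\cos n\beta}{4^{5n}}. \tag{1}$$

It is computed by an MA with five states and rational parameters, and every planar convex body is affinely equivalent to a face of $\Lambda(P)$. This happens at an order where nonnegativity is still decidable for rational initial vectors [14]. For sections of dimension $d$, we determine the exact number of states required over every alphabet. Grząślewicz [11] constructed a compact convex set in $\mathbb R^{d+2}$ having all $d$-dimensional convex bodies as sections. Our result shows that a set with this property, and of the same dimension, can be specified by two rational matrices. The construction uses an idea from [14]: a small term decides the sign of a sequence when the dominant term almost vanishes. We show that the choice of one real number can prescribe the outcome of all these near cancellations.

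We then turn to the second question. No recursively enumerable (r.e.) set of MA computes exactly $\mathcal S^{rat}_{\mathbb Q}(\Sigma)$ [7], so an identification algorithm must output a non-stochastic MA on some input. This leaves open that such outputs are finite in number on each target. We construct one target on which they recur forever, for all identification algorithms at once. We also show that such a target cannot be generated by a PA.

Section 2 fixes the notation. Section 3 constructs the universal languages, and Section 4 proves that their sizes are optimal. Section 5 deals with inference.

## 2 Preliminaries

*Series and stochastic languages.* A series is a map $r:\Sigma^*\to\mathbb R$. If it is absolutely convergent, its sum is written $r(\Sigma^*)$. A *stochastic language* is a nonnegative series of sum 1, and $\mathcal S(\Sigma)$ is the set of these. For a letter $x$, let $T_xr(w)=r(xw)$. Let $V(r)$ be the smallest real vector space that contains $r$ and is stable under every $T_x$. For a stochastic language $P$, this is the space $[Res(P)]$ spanned by its residual languages. We put
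$$\Lambda(P)=V(P)\cap\mathcal S(\Sigma).$$

*Automata.* An MA with $n$ states consists of a row vector $\iota$, matrices $M_x$ of size $n$ for $x\in\Sigma$, and a column vector $\tau$. It computes the series $x_1\cdots x_k\mapsto\iota M_{x_1}\cdots M_{x_k}\tau$. Such a series is *rational*, and it is *$\mathbb Q$-rational* if the parameters can be taken in $\mathbb Q$. The corresponding classes of stochastic languages are $\mathcal S^{rat}_{\mathbb R}(\Sigma)$ and $\mathcal S^{rat}_{\mathbb Q}(\Sigma)$. A stochastic language is generated by a PA if and only if it is computed by an MA with nonnegative parameters [8].

We use the following standard facts [3]. The least number of states of an MA computing $r$ is $\dim V(r)$, called the *rank* of $r$. If $r$ takes its values in $\mathbb Q$, this minimum is reached with parameters in $\mathbb Q$. Two MA with $n$ and $n'$ states are equivalent if they agree on the words of length less than $n+n'$. The sum of an absolutely convergent $\mathbb Q$-rational series lies in $\mathbb Q$, since its generating function by length lies in $\mathbb Q(z)$.

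*Convex bodies.* A *convex body* of $\mathbb R^d$ is a compact convex set with nonempty interior. Throughout, $d\ge2$. A *section* of a convex set is its intersection with an affine subspace. A compact convex set is *$d$-universal* if every convex body of $\mathbb R^d$ is affinely equivalent to one of its sections. If $P$ has rank $n$, then $\Lambda(P)$ is compact and convex [9, Prop. 2], and its dimension is at most $n-1$.

If $0$ is interior to a convex body $K$, the polar $K^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in K\}$ is a convex body, and $K^{\circ\circ}=K$. We call *pencil* a pair $(p,f)$, where $p$ is a stochastic language and $f=(f_1,\dots,f_d)$ consists of absolutely convergent series of sum 0. Let
$$K(p,f)=\{x\in\mathbb R^d:\ p-\langle x,f\rangle\in\mathcal S(\Sigma)\}.$$

**Lemma 1.** *Let $K$ be a convex body with $0$ in its interior, and let $(p,f)$ be a pencil. Suppose that $f(w)\in p(w)K^\circ$ for every $w$, and that the points $f(w)/p(w)$ with $p(w)>0$ are dense in $K^\circ$. Then $K(p,f)=K$, and the map $x\mapsto p-\langle x,f\rangle$ is injective.*

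*Proof.* The series $p-\langle x,f\rangle$ has sum 1. It is nonnegative if and only if $\langle x,y\rangle\le1$ for all $y\in K^\circ$, that is, $x\in K$. If the map were not injective, $K$ would contain a line. ∎

## 3 Realizing all convex bodies

In this section, $\Sigma$ has one or two letters. Let $I=[1/4,3/4]$ and $\delta_w=4^{-|w|-1}$. Then
$$\sum_w\delta_w\le\tfrac12,\qquad \sum_w2\delta_w^2\le\tfrac17 .$$

Consider points $c_w\in[0,1]$ and a bounded family of vectors $u_w\in\mathbb R^d$, indexed by $\Sigma^*$. We say that $(c_w,u_w)$ is *steerable* if almost every $t\in I$ has the following property.

> (S) For every nonempty open set $\Omega\subseteq\mathbb R^d$, there are an integer $m$ and an infinite sequence of distinct words $w_i$ such that:
>
> - $c_{w_i}\to t$;
> - $u_{w_i}$ converges to a vector having a positive multiple in $\Omega$;
> - $|c_{w_i}-c_v|\ge\delta_v$ for every $i$ and every word $v\ne w_i$ with $|v|\ge m$.

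Let $\gamma(x)$ be either $x^2$ or $\pi^{-2}\sin^2\pi x$. In both cases $\gamma(x)\sim x^2$ at $0$, and $\gamma(x)\ge x^2/16$ for $|x|\le3/4$. Define
$$g_t(w)=\delta_w\,\gamma(t-c_w),\qquad h(w)=(h_1(w),\dots,h_d(w))=\delta_w^5\,u_w .$$

**Lemma 2.** *Let $(c_w,u_w)$ be steerable. For every convex body $K\subset\mathbb R^d$, there is $t\in I$ such that the stochastic languages in the span of $g_t,h_1,\dots,h_d$ form a set affinely equivalent to $K$.*

*Proof.* The $c_w$ are not all equal, so $g_t(\Sigma^*)$ is positive and continuous on $I$. Put
$$b(t)=\frac{h(\Sigma^*)}{g_t(\Sigma^*)},\qquad p_t=\frac{g_t}{g_t(\Sigma^*)},\qquad f_t=\frac{h-g_t\,b(t)}{g_t(\Sigma^*)} .$$
Then $(p_t,f_t)$ is a pencil, and the series of sum 1 in the given span are the series $p_t-\langle x,f_t\rangle$. It suffices to find $t$ to which Lemma 1 applies. For $t\ne c_w$, let
$$Y_w(t)=\frac{f_t(w)}{p_t(w)}=\frac{\delta_w^4\,u_w}{\gamma(t-c_w)}-b(t).$$

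Translate and shrink $K$ so that $0$ is interior to $K$ and the interior of $D=K^\circ$ contains the closed ball of centre $0$ and radius $16\sup_w\|u_w\|+\max_I\|b\|$. Then, for $t\in I$,
$$|t-c_w|\ge\delta_w^2\quad\Longrightarrow\quad Y_w(t)\in\operatorname{int}D. \tag{2}$$

Let $E$ be the set of interior points of $I$ that satisfy (S) and differ from every $c_w$. It has measure $1/2$. Call $t\in E$ *good* if $Y_w(t)\in\operatorname{int}D$ for every $w$. Good points exist, by (2) and because $1/7<1/2$.

*Claim. Let $t$ be good, let $N$ be a neighbourhood of $t$, and let $O\subseteq\operatorname{int}D$ be open and nonempty. Then there are a good point $t'\in N$ and a word $w$ with $Y_w(t')\in O$.*

Apply (S) to $\Omega=O+b(t)$, and let $u=\lim u_{w_i}$. Shrink $N$ so that $N\subseteq I$ and $Y_v(N)\subseteq\operatorname{int}D$ for the finitely many words with $|v|<m$. Choose $0<\rho_1<\rho_2$ such that $u/\rho^2\in\Omega$ for all $\rho\in[\rho_1,\rho_2]$, and let
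$$J_i=\{c_{w_i}+\rho\,\delta_{w_i}^2:\ \rho_1\le\rho\le\rho_2\}.$$
As $i\to\infty$, the point $Y_{w_i}(c_{w_i}+\rho\delta_{w_i}^2)$ tends to $u/\rho^2-b(t)$, uniformly in $\rho$. Hence $J_i\subseteq N$ and $Y_{w_i}(J_i)\subseteq O$ for large $i$.

Remove from $J_i$ every point at distance less than $\delta_v^2$ from some $c_v$ with $v\ne w_i$ and $|v|\ge m$. If $v$ removes a point, then by (S),
$$\delta_v\le|c_{w_i}-c_v|\le\rho_2\delta_{w_i}^2+\delta_v^2\le\rho_2\delta_{w_i}^2+\delta_v/2 .$$
So $\delta_v\le\eta_i$, where $\eta_i=2\rho_2\delta_{w_i}^2$. The measure removed is therefore at most
$$\sum_{\delta_v\le\eta_i}2\delta_v^2\ \le\ 2\eta_i\sum_{\delta_v\le\eta_i}\delta_v\ =\ o(\eta_i).$$
The length of $J_i$ is a fixed positive multiple of $\eta_i$. For large $i$, some point $t'\in E\cap J_i$ thus remains. It is good: the words shorter than $m$ are handled by $N$, the word $w_i$ by $O$, and all other words by (2). This proves the claim.

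Let $X\subseteq I$ be the closure of the set of good points. For each nonempty open $O\subseteq\operatorname{int}D$, the set of $t\in X$ such that some $Y_w(t)$ is defined and lies in $O$ is open in $X$. By the claim, it is dense in $X$. Let $O$ range over a countable base. Baire's theorem gives $t\in X$ such that the points $Y_w(t)$ meet every $O$.

Finally, since $D$ is compact, each condition $f_t(w)\in p_t(w)D$ is closed in $t$. It holds at good points, hence on $X$. So Lemma 1 applies. ∎

We now give two steerable families. Over $\Sigma=\{0,1\}$, let $c_w$ be the number with binary expansion $0.w1$. Thus $c_\varepsilon=1/2$ and $c_{xw}=(x+c_w)/2$. Let $R_0$ be the cyclic permutation of the coordinates of $\mathbb R^d$. Let $R_1$ be the rotation with cosine $3/5$ and sine $4/5$ in the first two coordinates. Put $u_\varepsilon=(1,0,\dots,0)$ and $u_{xw}=R_xu_w$.

**Lemma 3.** *This family is steerable.*

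*Proof.* The closure of the monoid generated by $R_0$ and $R_1$ is a compact group. The angle of $R_1$ is an irrational multiple of $\pi$, so this group contains all rotations in the first two coordinates. By conjugation with $R_0$, it contains all rotations in any two consecutive coordinates. It is therefore transitive on the unit sphere, and the $u_w$ are dense in the sphere.

By the Borel–Cantelli lemma, for almost every $t$ there is $m$ such that $|t-c_v|\ge3^{-|v|}$ whenever $|v|\ge m$. Fix such $t$ and $m$, and let $\Omega$ be given. Choose a unit vector $e$ and $\eta>0$ such that every vector at distance at most $\eta$ from $e$ has a positive multiple in $\Omega$. Choose $\ell$ such that $\{u_v:|v|\le\ell\}$ is an $\eta$-net of the sphere.

The $R_x$ are isometries. So the first $i$ binary digits of $t$ can be extended by at most $\ell$ letters to a word $w_i$ with $\|u_{w_i}-e\|\le\eta$. We have $|c_{w_i}-t|\le2^{-i}$. Let $v\ne w_i$ have length $n\ge m$.

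- If $2n\ge i+\ell$, then $c_v$ and $c_{w_i}$ are distinct multiples of $2^{-2n-1}$. Their distance is at least $\delta_v$.
- If $2n<i+\ell$ and $i$ is large, then $3^{-n}\ge3^{-(i+\ell)/2}\ge2\cdot2^{-i}$. Hence $|c_{w_i}-c_v|\ge3^{-n}/2\ge\delta_v$.

Extracting a subsequence along which the words are distinct and $u_{w_i}$ converges gives (S). ∎

Over $\Sigma=\{a\}$, we identify $a^n$ with $n$. Choose Gaussian primes $\omega_0,\dots,\omega_{d-1}$ dividing distinct rational primes congruent to 1 modulo 4, and write $\omega_j/\overline{\omega_j}=e^{2\pi\mathrm i\theta_j}$. By unique factorization, $1,\theta_0,\dots,\theta_{d-1}$ are linearly independent over $\mathbb Q$. By Weyl's theorem, $(n\theta_0,\dots,n\theta_{d-1})$ is equidistributed modulo 1.

Since $e^{2\pi\mathrm i\theta_0}$ is algebraic and not a root of unity, Baker's theorem [2, Thm. 3.1] gives $\kappa>0$ such that
$$\operatorname{dist}(q\theta_0,\mathbb Z)\ge(2q)^{-\kappa}\qquad\text{for all integers }q\ge1. \tag{3}$$
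Let $c_n$ be the fractional part of $n\theta_0$, and let $u_n=u(n\theta_1,\dots,n\theta_{d-1})$, where
$$u(z)=\Big(\sum_{j=1}^{d-1}\cos2\pi z_j,\ \sin2\pi z_1,\ \dots,\ \sin2\pi z_{d-1}\Big).$$

**Lemma 4.** *This family is steerable.*

*Proof.* We first show that the positive multiples of the values of $u$ are dense in $\mathbb R^d$. Adding $1/2$ to every $z_j$ changes the sign of $u$, and the $z_j$ play symmetric roles. So it suffices to reach each $y=(y_0,\dots,y_{d-1})$ with $y_0>0$ and $|y_1|=\max_{j\ge1}|y_j|>0$.

Choose signs $s_2,\dots,s_{d-1}$ whose sum $s$ is $0$ or $1$. For $0<\varphi<\pi$, put $\lambda=\sin\varphi/|y_1|$, and define $z$ by
$$\sin2\pi z_j=\lambda y_j\ \ (j\ge1),\qquad\cos2\pi z_1=\cos\varphi,\qquad\cos2\pi z_j=s_j\sqrt{1-\lambda^2y_j^2}\ \ (j\ge2).$$
The quantity $\sum_j\cos2\pi z_j-\lambda y_0$ is continuous in $\varphi$. It tends to $s+1>0$ as $\varphi\to0$. Near $\varphi=\pi$, it equals $s-1-\lambda y_0+O(\lambda^2)$, which is negative. It therefore vanishes for some $\varphi$, and then $u(z)=\lambda y$ with $\lambda>0$.

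Given $\Omega$, there is thus a closed box $Z\subseteq(\mathbb R/\mathbb Z)^{d-1}$ of positive volume such that each vector of $u(Z)$ has a positive multiple in $\Omega$. By the Borel–Cantelli lemma, for almost every $t$ there is $m\ge1$ with $|t-c_v|\ge v^{-2}$ for all $v\ge m$. For large $i$, the set
$$N_i=\{n:\ |c_n-t|\le1/(2i^2),\ (n\theta_1,\dots,n\theta_{d-1})\in Z\}$$
has density $\operatorname{vol}(Z)/i^2$. If $n\in N_i$ and $m\le v\le i$, then $|c_n-c_v|\ge1/(2v^2)\ge\delta_v$.

For $v>i$, let $B_v=\{n:|c_n-c_v|<\delta_v\}$. This set contains $v$. By (3), any two of its elements are more than $Q_v=\frac12(2\delta_v)^{-1/\kappa}$ apart. If $i$ is large, then $Q_v>v$, so $v$ is the least element of $B_v$. Hence, for every $M$, the set $B_v\setminus\{v\}$ has at most $M/Q_v$ elements in $[0,M]$. The union $\bigcup_{v>i}(B_v\setminus\{v\})$ therefore has upper density at most $\sum_{v>i}1/Q_v$, which is exponentially small in $i$.

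For large $i$, infinitely many elements of $N_i$ lie outside this union. Choose one for each $i$, in increasing order, and extract a subsequence along which $u_n$ converges. This gives (S). ∎

**Theorem 1.** *Let $d\ge2$.*

1. *There is $P\in\mathcal S^{rat}_{\mathbb Q}(\{0,1\})$, of rank at most $d+3$, such that every convex body of $\mathbb R^d$ is affinely equivalent to an exposed face of $\Lambda(P)$.*
2. *There is $P\in\mathcal S^{rat}_{\mathbb Q}(\{a\})$, of rank $2d+1$, such that $\Lambda(P)$ is $d$-universal. For $d=2$, one can take the language (1), and the sections can be taken to be exposed faces.*

*Proof.* 1. Use the family of Lemma 3 with $\gamma(x)=x^2$. Let $V$ be spanned by the series $\delta,\delta c,\delta c^2,h_1,\dots,h_d$, where products are pointwise. It contains every $g_t$. It is stable, because
$$T_x(\delta c^k)=\tfrac14\,\delta\,\Big(\frac{x+c}2\Big)^k,\qquad T_xh=4^{-5}R_xh .$$
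The series $\delta+\delta c^2+h_1$ is positive, summable and $\mathbb Q$-rational. Let $P$ be its normalization.

The series $\delta$ and $\delta c^2$ are eigenvectors of $T_0$, with eigenvalues $1/4$ and $1/16$. On the span of the $h_j$, the eigenvalues of $T_0$ have modulus $4^{-5}$. Applying suitable polynomials in $T_0$ to $P$ shows that $V(P)$ contains $\delta$, $\delta c^2$ and $h_1$. Then $T_1$ yields $\delta c$, and $T_0$ yields the other $h_j$. So $V(P)=V$, and Lemma 2 shows that $\Lambda(P)$ is $d$-universal.

Every $r\in V$ has the form $\delta\,q(c)+\langle x,h\rangle$, where $q$ is a polynomial of degree at most 2. For $t\in[0,1]$, the value $q(t)$ is the limit of $r(w)/\delta_w$ as $|w|\to\infty$ and $c_w\to t$. Thus $r\mapsto q(t)$ is a linear form which is nonnegative on $\Lambda(P)$. For $r\in\Lambda(P)$ and $t\in I$, it vanishes exactly when $q$ has a double zero at $t$, that is, when $r$ lies in the span of $g_t,h_1,\dots,h_d$. So the sections given by Lemma 2 are exposed faces.

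2. Use the family of Lemma 4 with $\gamma(x)=\pi^{-2}\sin^2\pi x$. Let $P$ be the normalization of
$$4^{-n}(d+\cos2\pi n\theta_0)+4^{-5n}\sum_{j=1}^{d-1}\cos2\pi n\theta_j .$$
These numbers are nonnegative and rational. The sequence is a combination, with nonzero coefficients, of $2d+1$ distinct geometric sequences. So $V(P)$ has dimension $2d+1$ and is spanned by their real and imaginary parts. It contains every $g_t$ and every $h_j$, and Lemma 2 applies.

For $d=2$, the choice $\omega_0=2+\mathrm i$, $\omega_1=3+2\mathrm i$ gives (1). Every element of $V(P)$ then has the form $\delta\,q(c)+\langle x,h\rangle$, where $q$ is a trigonometric polynomial of degree at most 1. The argument for faces in part 1 applies unchanged. ∎

## 4 Bounding the number of states

The first bound holds for arbitrary convex sets. Its proof is a count of parameters, in the manner of Bessaga [4]; see also [12].

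**Proposition 1.** *A $d$-universal compact convex set has dimension at least $d+2$.*

*Proof.* Let $B$ be a compact convex set of dimension at most $d+1$. It has countably many faces of dimension at least $d$. Indeed, the relative interiors of the proper ones are disjoint open subsets of its relative boundary.

Let $K$ be a convex body of $\mathbb R^d$ with $0$ in its interior, and suppose that $K=A^{-1}(B)$ for an injective affine map $A$. Let $F$ be the face of $B$ whose relative interior contains $A(0)$. Since $A(0)$ is relatively interior to $A(K)$, we have $A(K)\subseteq F$. Hence $\dim F\ge d$, the map $A$ takes its values in the affine hull of $F$, and $K=A^{-1}(F)$.

Identify this affine hull with a Euclidean space whose origin is interior to $F$. The gauge of $K$ is
$$j_K(x)=\inf\{\lambda>0:x\in\lambda K\}=\max_{y\in F^\circ}\frac{\langle y,A(x)-A(0)\rangle}{1-\langle y,A(0)\rangle}.$$
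For fixed $F$ and $x$, the right side is locally Lipschitz in $A$ on the open set where $A(0)\in\operatorname{int}F$. The map $A$ has at most $(d+1)^2$ parameters. Fix $M=(d+1)^2+1$ distinct unit vectors $x_1,\dots,x_M$. It follows that the vectors $(j_K(x_1),\dots,j_K(x_M))$, over all such $K$, form a null set of $\mathbb R^M$.

On the other hand, for every $\lambda\in\mathbb R^M$ close to $(1,\dots,1)$, the body
$$K=\{x:\ \|x\|\le2,\ \ \lambda_i\langle x_i,x\rangle\le1\text{ for all }i\}$$
satisfies $j_K(x_i)=\lambda_i$ for all $i$. So $B$ is not $d$-universal. ∎

Over one letter, there is a stronger obstruction, which is algebraic.

**Lemma 5.** *Let $P\in\mathcal S^{rat}_{\mathbb R}(\{a\})$ have rank at most $2d$, and let $(p,f)$ be a pencil of elements of $V(P)$. Then some nonzero polynomial on $\mathbb R^d$ vanishes at every accumulation point of the set*
$$Y=\{f(a^n)/p(a^n):\ p(a^n)>0\}.$$

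*Proof.* The operator $T_a$ on $V(P)$ has a real eigenvalue. If $P$ has finite support, $0$ is one. Otherwise, the radius of convergence of $\sum_nP(a^n)z^n$ is a pole, by Pringsheim's theorem, and its inverse is an eigenvalue. Thus $T_a$ has at most $d-1$ pairs of nonreal eigenvalues. Choose $\alpha_1,\dots,\alpha_{d-1}$ so that their arguments are among the $\pm\alpha_j$.

Let $\mathcal E$ be the ring of real linear combinations of the sequences $n^l\mu^n$, with $l\in\mathbb N$ and $\mu>0$. A nonzero element is asymptotically equivalent to one of its terms, so $\mathcal E$ is an integral domain. Restrict $n$ to large integers of a fixed parity. Then each of $p(a^n),f_1(a^n),\dots,f_d(a^n)$ is an $\mathcal E$-linear combination of $1$, the $\cos n\alpha_j$ and the $\sin n\alpha_j$.

There are $\binom{k+d}{d}$ monomials of degree $k$ in these $d+1$ sequences. Each is an $\mathcal E$-linear combination of the $(2k+1)^{d-1}$ products $\prod_j\phi_j(n\alpha_j)$, where each $\phi_j(x)$ is $1$, $\cos lx$ or $\sin lx$ with $1\le l\le k$. For large $k$, the first number exceeds the second. We obtain a relation
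$$\sum_{\nu\in\mathbb N^d,\ |\nu|\le k}e_\nu(n)\,p(a^n)^{k-|\nu|}f(a^n)^\nu=0,$$
in which the $e_\nu\in\mathcal E$ are not all zero.

Divide by $p(a^n)^k$, and by the asymptotically largest $n^l\mu^n$ occurring in the $e_\nu$. This gives polynomials vanishing at $f(a^n)/p(a^n)$, whose coefficients converge to those of a nonzero polynomial. The limit polynomial vanishes at every limit of a subsequence of $f(a^n)/p(a^n)$ of the chosen parity. Multiply the polynomials obtained for the two parities. ∎

**Proposition 2.** *Let $s>1$ be irrational, let $D=\{y\in\mathbb R^d:\sum_j|y_j|^s\le1\}$, and let $K=D^\circ$. If $P\in\mathcal S^{rat}_{\mathbb R}(\{a\})$ has rank at most $2d$, then no section of $\Lambda(P)$ is affinely equivalent to $K$.*

*Proof.* Otherwise, $K=K(p,f)$ for a pencil of elements of $V(P)$. Since $0$ is interior to $K$, the vector $f(w)$ vanishes whenever $p(w)$ does. So $K$ is the polar of the set $Y$ of Lemma 5, and $D$ is the convex hull of $\overline Y\cup\{0\}$. Every point of $\partial D$ is extreme, hence lies in $\overline Y$. Since $\partial D$ has no isolated point, all its points are accumulation points of $Y$. By Lemma 5, a nonzero polynomial $Q$ vanishes on $\partial D$.

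Fix $y_3,\dots,y_d$ and $R>0$ with $R^s+\sum_{j\ge3}|y_j|^s=1$. Expand $Q$ in the monomials $y_1^k(R-y_2)^l$. Along the curve $y_2=(R^s-y_1^s)^{1/s}$, as $y_1\to0^+$, such a monomial is equivalent to a positive multiple of $y_1^{k+ls}$. These exponents are distinct, so all coefficients of the expansion vanish. Hence $Q$ vanishes on a nonempty open set, a contradiction. ∎

**Theorem 2.** *For $d\ge2$, the least rank of a language $P\in\mathcal S^{rat}_{\mathbb R}(\Sigma)$ such that $\Lambda(P)$ is $d$-universal is*
$$2d+1\ \text{ if }|\Sigma|=1,\qquad\qquad d+3\ \text{ if }|\Sigma|\ge2 .$$
*In both cases, the minimum is reached in $\mathcal S^{rat}_{\mathbb Q}(\Sigma)$.*

*Proof.* Theorem 1 gives the upper bounds, with zero matrices for any additional letters. The lower bounds follow from Proposition 2, and from Proposition 1 together with $\dim\Lambda(P)\le\operatorname{rank}P-1$. ∎

## 5 Learning with stochastic hypotheses

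From now on, $\Sigma=\{a,b\}$. The sections of Theorem 1 depend on a real number $t$. For inference, we need sections spanned by $\mathbb Q$-rational series. A subset of $\mathbb R^d$ is *effectively closed* if its complement is the union of an r.e. family of open balls with rational centres and radii.

We use Matiyasevich's theorem [13]: every r.e. subset of $\mathbb N^m$ is a projection of the set of zeros, in nonnegative integers, of a polynomial with integer coefficients. Encoding polynomials by rational series is classical [15]. A classification parallel to the next one, for entropy and rank inequalities, appears in [16], which also passes through the rational points of a polar.

**Proposition 3.** *Let $K$ be a convex body with $0$ in its interior. Then $K=K(p,f)$ for some pencil of $\mathbb Q$-rational series if and only if $K$ is effectively closed.*

*Proof.* The complement of $K(p,f)$ is the union of the sets $\{x:\langle x,f(w)\rangle>p(w)\}$. So the condition is necessary.

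Conversely, let $K$ be effectively closed, let $D=K^\circ$, and choose an integer $C$ with $K\subset(-C,C)^d$. A rational point $y$ is interior to $D$ if and only if the compact set $\{x\in[-C,C]^d:\langle x,y\rangle\ge1\}$ misses $K$. This holds if and only if finitely many of the enumerated balls cover that set. Hence the rational points of $\operatorname{int}D$ form an r.e. set. There is therefore an integer polynomial $\Phi$ such that, for $k,l\in\mathbb N^d$ and $q\in\mathbb N$,
$$\frac{k-l}{q+1}\in\operatorname{int}D\iff\exists z\in\mathbb N^e\ \ \Phi(k,l,q,z)=0 .$$

For $\nu=(k,l,q,z)\in\mathbb N^m$, let $w_\nu=a^{\nu_1}b\cdots a^{\nu_m}b$, and put
$$\tilde p(w_\nu)=2^{-|w_\nu|}\big(q+1+C\,\|k+l\|_1\,\Phi(\nu)^2\big),\qquad\tilde f(w_\nu)=2^{-|w_\nu|}(k-l).$$
On all other words, both are zero. These series are finite linear combinations of concatenation products of the series $\sum_nn^j2^{-n-1}a^nb$. So they are $\mathbb Q$-rational and absolutely convergent. Exchanging $k$ and $l$ shows that $\tilde f$ has sum 0.

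If $\Phi(\nu)\ne0$, the ratio $\tilde f(w_\nu)/\tilde p(w_\nu)$ has $\ell_1$-norm at most $1/C$, so it lies in $D$. The ratios with $\Phi(\nu)=0$ are exactly the rational points of $\operatorname{int}D$. Divide $\tilde p$ and $\tilde f$ by the rational number $\tilde p(\Sigma^*)$, and apply Lemma 1. ∎

A *learner* is a computable map $L$ from finite samples to MA with rational parameters. Let $S_k$ consist of the first $k$ words of an infinite sequence drawn independently from the target $P$. We say that $L$ *identifies* $P$ if, with probability one, $L(S_k)$ computes $P$ for all large $k$. A hypothesis is *stochastic* if it computes a stochastic language.

DEES, followed by its rounding step, identifies every language of $\mathcal S^{rat}_{\mathbb Q}(\Sigma)$ [9, Thm. 2]. The next theorem applies to all such learners. Its proof combines Proposition 3 with a category argument, a method familiar in hypothesis testing [6].

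**Theorem 3.** *There is $P^*\in\mathcal S^{rat}_{\mathbb R}(\Sigma)$ with the following property. Let $L$ be any learner that identifies every language of $\mathcal S^{rat}_{\mathbb Q}(\Sigma)$. Then, with probability one on the target $P^*$, the set*
$$\{k:\ L(S_k)\text{ is not stochastic}\}$$
*has upper density 1.*

*Proof.* Let $H$ be an r.e. nonrecursive set of positive integers, and let $H_s$ be the part enumerated within $s$ steps. Call a finite or infinite binary sequence $\xi$ *legal* if there are no $s\ge1$ and $i\in H_s$ with $\xi_i\cdots\xi_{i+s}=10^s$. The legal infinite sequences form a compact set $F$. Legality of a finite word $\sigma$ is decidable, and it implies $\sigma1^\infty\in F$. For a legal word $\sigma$ and $i>|\sigma|$, put
$$\xi^i=\sigma1^{i-|\sigma|}0^\infty,\qquad\xi^{i,s}=\sigma1^{i-|\sigma|}0^s1^\infty .$$
By the definition of legality,
$$\xi^i\in F\iff i\notin H,\qquad\qquad\xi^{i,s}\in F\iff i\notin H_s. \tag{4}$$
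In particular, $F$ is infinite.

Let $t(\xi)=\sum_i\xi_i3^{-i}$. The points $(t(\xi),t(\xi)^2)$ with $\xi\in F$ have a convex hull with nonempty interior. Choose a rational point $x_0$ in this interior. Put $x(\xi)=(t(\xi),t(\xi)^2)-x_0$, and let $K$ be the convex hull of $x(F)$.

The map $t$ is injective and the parabola is strictly convex, so $x(\xi)\in K$ if and only if $\xi\in F$. The points $x(\sigma1^\infty)$, for $\sigma$ legal of length $n$, span a computable rational polygon within Hausdorff distance $3^{-n}$ of $K$. So $K$ is effectively closed. Let $(p,f)$ be given by Proposition 3, and put
$$P_\xi=p-\langle x(\xi),f\rangle .$$
This series is rational, depends continuously on $\xi$ in the $\ell_1$-norm, and is stochastic if and only if $\xi\in F$. If $\xi$ is eventually constant, an MA over $\mathbb Q$ for $P_\xi$ can be computed from a finite description of $\xi$.

Fix a learner $L$ as in the statement and an integer $m\ge2$. Let $E_{m,k}$ be the event that none of the hypotheses $L(S_j)$, $k\le j\le mk$, is stochastic. Let
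$$U_{L,m}=\{\xi\in F:\ \Pr\nolimits_{P_\xi}(E_{m,k})>1-1/m\text{ for some }k\ge m\}.$$
Each event $E_{m,k}$ depends on finitely many draws, so $U_{L,m}$ is open in $F$.

We show that $U_{L,m}$ is dense in $F$. Suppose that some legal word $\sigma$ has no extension in $U_{L,m}$. Say that $i>|\sigma|$ is *accepted* if there are $s\ge1$ and $k\ge m$ such that:

- $i\notin H_s$;
- on the target $P_{\xi^{i,s}}$, with probability greater than $1-1/m$, all the hypotheses $L(S_j)$, $k\le j\le mk$, compute $P_{\xi^i}$.

Equivalence of MA is decidable, so this probability is the sum of a computable sequence of nonnegative rationals. The accepted integers therefore form an r.e. set.

If $i\notin H$, then $P_{\xi^i}\in\mathcal S^{rat}_{\mathbb Q}(\Sigma)$ by (4), so $L$ identifies it. For some $k\ge m$, the event in the second condition thus has probability greater than $1-1/m$ on the target $P_{\xi^i}$. By continuity, the same holds on $P_{\xi^{i,s}}$ for large $s$. So $i$ is accepted.

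If $i\in H$, then $P_{\xi^i}$ is not stochastic. Acceptance of $i$ would then place some $\xi^{i,s}$ in $U_{L,m}$, contrary to the choice of $\sigma$. Thus an integer $i>|\sigma|$ is accepted if and only if $i\notin H$. This makes $H$ recursive, a contradiction.

There are countably many pairs $(L,m)$. By Baire's theorem, some $\xi\in F$ belongs to every $U_{L,m}$. Let $P^*=P_\xi$. Given $L$, there are integers $k_m\ge m$ with $\Pr_{P^*}(E_{m,k_m})\to1$. Since
$$\Pr\Big(\limsup_mE_{m,k_m}\Big)\ge\limsup_m\Pr(E_{m,k_m})=1,$$
infinitely many of these events occur, almost surely. When $E_{m,k_m}$ occurs, a proportion at least $1-1/m$ of the first $mk_m$ hypotheses is not stochastic. ∎

The proof only requires $L$ to identify the $\mathbb Q$-rational stochastic languages of the pencil $(p,f)$. So the theorem holds even for learners that know the transition matrices and have only two numbers to estimate.

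Both identification and computability are needed. Returning the empirical distribution $P_{S_k}$ gives stochastic hypotheses that converge to any target. With an oracle for the halting problem, a learner could replace each non-stochastic hypothesis by $P_{S_k}$ and still identify. We finally show that $P^*$ cannot be generated by a PA.

**Proposition 4.** *There is a learner that identifies every language of $\mathcal S^{rat}_{\mathbb Q}(\Sigma)$ and whose hypotheses are almost surely eventually stochastic on every target generated by a PA with real parameters.*

*Proof.* Let $A_1,A_2,\dots$ enumerate the MA with rational parameters. Say that an MA *fits* $S_k$ if its series is within $k^{-1/3}$ of $P_{S_k}$ on every word of length at most $k$. The learner looks for the least $i\le k$ such that $A_i$ fits. It outputs $A_i$ if such an $i$ exists and one of the following holds:

- (a) $A_i$ is equivalent to a PA with at most $k$ states;
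- (b) no PA with at most $i$ states fits $S_k$.

Otherwise, it outputs an MA computing $P_{S_k}$. Conditions (a) and (b) are first-order sentences over the ordered field of reals, so they are decidable by Tarski's theorem.

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely $\sup_w|P_{S_k}(w)-P(w)|\le k^{-1/3}$ for all large $k$. Work on this event. Then a fixed MA eventually fits if it computes $P$, and eventually fails to fit otherwise.

Let $P\in\mathcal S^{rat}_{\mathbb Q}(\Sigma)$. The index $i$ stabilizes at the first MA computing $P$. If $P$ is generated by a PA, then (a) eventually holds. If it is not, then (b) eventually holds. Indeed, $P$ would otherwise be a pointwise limit of languages of PA with at most $i$ states. By compactness, it would be computed by an MA with nonnegative parameters, hence by a PA. So $P$ is identified.

Now let $P$ be generated by a PA with $N$ states. For large $k$, condition (b) fails for all $i\ge N$, and any $A_i$ with $i<N$ that fits computes $P$. From then on, every output is stochastic. ∎

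## 6 Conclusion

Compactness and convexity are the only general constraints on the sections of $\Lambda(P)$, even for a single target with rational parameters. All $d$-dimensional convex bodies can appear with $2d+1$ states over one letter and with $d+3$ states over two letters, and neither number can be lowered. For inference, the eventual absolute convergence proved for DEES cannot be strengthened to eventual stochasticity by any algorithm that keeps identification in the limit. This obstruction is due entirely to the targets that no PA generates.

Two questions remain. If $P$ is allowed to depend on the body, Proposition 2 shows that $2d+1$ states are still needed over one letter, but we do not know whether fewer than $d+3$ suffice over larger alphabets. We also do not know whether Theorem 3 holds over one letter. If it does, the positivity problem for linear recurrences is undecidable, since a decision procedure would let a learner discard its non-stochastic hypotheses.
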